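# Belief Grids and Finite-State Controllers for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based (point-based) value iteration is a standard way to approximate partially observable Markov decision processes (POMDPs). Its known guarantees require a grid that comes close to the beliefs a good policy visits, which can take exponentially many points. We show that one point per controller node is enough. Value iteration on any grid containing the *mean* belief at each node of a finite-state controller matches that controller. In fact, the value guaranteed by the best $N$-point grid is exactly the value of the best randomized $N$-node controller. Mean beliefs need not be reachable. We construct problems on which two of them give near-optimal control, while backups at reachable beliefs give poor control unless there are exponentially many. We then answer Hauskrecht's question on the complexity of the fixed point for a given grid. The limit of the iteration cannot be computed, even approximately, but a fixed point can be found by a different method in time polynomial in the input length and the number of bits of precision.

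## 1. Introduction

A decision-maker who cannot see the state of a system can summarize the past by a belief, that is, a probability distribution over states. Beliefs often record much more than a good decision needs. Consider an operator who maintains a machine with many noisy sensors. Nearly every sequence of readings produces a new belief. Yet the operator may do very well by switching among three modes: run, inspect and repair. One would like the cost of planning to depend on the three modes and not on the number of beliefs.

The two descriptions lead to two families of approximations. *Policy approximations* search for a small finite-state controller. *Value-function approximations* perform dynamic-programming backups, usually at a finite grid of beliefs. Hauskrecht (2000) surveyed both and proposed an incremental version of the grid-based linear-function method of Lovejoy (1991). It performed well with only 40 points on a 20-state problem. Its descendants include PBVI (Pineau, Gordon, & Thrun, 2006), Perseus (Spaan & Vlassis, 2005), HSVI (Smith & Simmons, 2005) and SARSOP (Kurniawati, Hsu, & Lee, 2008).

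Hauskrecht left open how the control performance of different approximations can be compared theoretically, how grid points should be selected, and how hard it is to find the fixed point for a given grid. We address these three questions. Section 3 proves an exact correspondence between grids and controllers, and shows that the usual practice of selecting reachable beliefs can be exponentially wasteful. Section 4 studies the complexity of the fixed points. The longer proofs are in the Appendix.

## 2. Partially Observable Markov Decision Processes

A POMDP has finite sets of states $S$, actions $A$ and observations $\Theta$, and a discount factor $0<\gamma<1$. Action $a$ has a reward vector $r_a\in[0,1]^S$ and matrices $P_{a,o}(s,s')=P(s',o\mid s,a)$. We put $B=1/(1-\gamma)$, so that all discounted returns lie in $[0,B]$. Beliefs are row vectors, and $\tau(b,a,o)$ is the normalization of $bP_{a,o}$. The optimal value function $V^*$ is the fixed point of
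$$(HV)(b)=\max_{a}\Big\{br_a+\gamma\sum_o P(o\mid b,a)\,V(\tau(b,a,o))\Big\}.$$
In computational statements all numbers, including $\gamma$, are rational and written in binary.

### 2.1 Finite-State Controllers

Let $\alpha=(\alpha_x)_{x\in M}$ be a family of vectors. A *plan* $W=(a,\sigma)$ consists of an action and a map $\sigma:\Theta\to M$. Its *backup* is
$$f_W(\alpha)=r_a+\gamma\sum_o P_{a,o}\,\alpha_{\sigma(o)}.$$

A *controller* $C$ has a set of nodes $M$ and a distribution $y_x$ over plans at each node $x$. It draws a plan, performs its action, observes $o$ and moves to $\sigma(o)$. It is *deterministic* if each $y_x$ is a point mass. Its value vectors solve the linear system
$$\alpha_x=E_{W\sim y_x}f_W(\alpha),\tag{1}$$
and its value function is $V^C(b)=\max_x b\alpha_x$. Given an initial belief $b_0$ and a start node $x_0$, we write $J(C)=b_0\alpha_{x_0}$.

### 2.2 Grid-Based Linear-Function Updates

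A nonempty compact set $\Gamma$ of vectors defines $V_\Gamma(b)=\max_{\alpha\in\Gamma}b\alpha$. We have $(HV_\Gamma)(b)=\max_W bf_W(\Gamma)$, and we call a maximizing plan and its backup *greedy* at $b$.

Let $G$ be a nonempty finite set of beliefs, called a *grid*. Starting from a finite set $\Gamma_0\subset[0,B]^S$, each *sweep* computes one greedy backup of $\Gamma_t$ at every point of $G$.

- In the *standard update*, these backups form $\Gamma_{t+1}$.
- In the *incremental update*, they are added to $\Gamma_t$.

We write $V_t=V_{\Gamma_t}$. The standard update need not converge. The incremental update is increasing, so it does.

If $\Gamma_0$ consists of the vectors of a controller, each backup adds a node to that controller. Thus $V_t(b_0)$ is a return that can actually be obtained. If $\Gamma_0=\{0\}$, it is a lower bound on such a return. One can also use the *lookahead controller*, which always takes the action that attains $(HV_t)(b)$ at the current belief $b$.

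**Definition 1** *(Solution on a grid). A solution on $G$ is a function $V=V_\Gamma$, with $\Gamma\subset[0,B]^S$, such that $V\le V^*$ everywhere and $(HV)(g)\le V(g)$ for all $g\in G$.*

In words, a solution is a lower bound that no backup can improve at any grid point. If $V_0\le V^*$, the limit of the incremental update is a solution, with $\Gamma$ the closure of $\bigcup_t\Gamma_t$.

### 2.3 Existing Guarantees

Pineau et al. (2006) bound the error of the standard update by $B^2$ times the largest $\ell_1$ distance from a reachable belief to the grid. Smith and Simmons (2005) give less weight to beliefs that are reached late. Hsu, Lee and Rong (2007) show that it suffices to cover the beliefs reachable under an optimal policy. All these results need grid points near individual beliefs, so the grid size is governed by a covering number. This number can be exponential even when a two-node controller is nearly optimal.

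## 3. Grids and Finite-State Controllers

### 3.1 Mean Beliefs

Run a controller $C$ from belief $b_0$ and node $x_0$. Let $x_t$ and $s_t$ be the node and the state at time $t$, and put
$$d_x(s)=\sum_{t\ge0}\gamma^tP(x_t=x,\ s_t=s),\qquad m_x=\sum_s d_x(s).$$
Then $\sum_x m_x=B$. We omit nodes with $m_x=0$, which are never visited.

**Definition 2** *(Mean belief). The mean belief at node $x$ is $\bar b_x=d_x/m_x$. The distance from $C$ to a grid $G$ is*
$$\Delta(C,G)=\sum_x\frac{m_x}{B}\,\min_{g\in G}\|\bar b_x-g\|_1.$$

The beliefs held at a node are averaged before their distance to the grid is measured. For every $N$-node controller there is therefore a grid of at most $N$ points with $\Delta(C,G)=0$, however widely the actual beliefs are spread.

**Lemma 1** *Let $V=V_\Gamma$ with $\Gamma\subset[0,B]^S$, and let $g_x$ be a grid point nearest to $\bar b_x$. Then*
$$J(C)-V(b_0)\le B^2\Delta(C,G)+\sum_x m_x\,(HV-V)(g_x).$$

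**Proof** Choose $\beta_x\in\Gamma$ with $g_x\beta_x=V(g_x)$, and put $w_x=E_{W\sim y_x}f_W(\beta)-\beta_x$. Along a run of $C$,
$$w_x(s)=E\big[r_{a_t}(s_t)+\gamma\beta_{x_{t+1}}(s_{t+1})-\beta_{x_t}(s_t)\ \big|\ x_t=x,\ s_t=s\big].$$
Take expectations, multiply by $\gamma^t$ and sum over $t$. The terms in $\beta$ telescope, giving
$$\sum_x m_x\bar b_xw_x=J(C)-b_0\beta_{x_0}\ge J(C)-V(b_0).$$
Each $f_W(\beta)$ is a backup of $\Gamma$, so $g_xw_x\le(HV-V)(g_x)$. The entries of $w_x$ lie in $[-B,B]$, so $(\bar b_x-g_x)w_x\le B\|\bar b_x-g_x\|_1$. Adding these two bounds with weights $m_x$ proves the lemma. □

### 3.2 Quality of Control

**Theorem 1** *(Comparison with every controller). Let $V_0,V_1,\dots$ be produced by the standard or the incremental update on $G$. For every $b_0$, every controller $C$ and every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}V_t(b_0)\ \ge\ J(C)-B^2\Big(\Delta(C,G)+\frac1T\Big).$$
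*For the incremental update the same bound holds for $V_T(b_0)$. Every solution $V$ on $G$ satisfies $V(b_0)\ge J(C)-B^2\Delta(C,G)$.*

**Proof** Both updates keep all vectors in $[0,B]^S$ and satisfy $V_{t+1}(g)\ge(HV_t)(g)$ for $g\in G$. Hence
$$\sum_{t<T}(HV_t-V_t)(g)\le V_T(g)-V_0(g)\le B.$$
The points $g_x$ do not depend on $t$. Summing Lemma 1 over $t<T$ and using $\sum_xm_x=B$ gives the first claim. The second follows because incremental values increase. The third is immediate from Lemma 1. □

The iteration is not told what $C$ is, and it competes with all controllers at once. The bound has no factor depending on $|S|$, $|A|$, $|\Theta|$ or $|G|$. The initial belief need not be on the grid, and the standard update need not converge.

The proof also allows countably many nodes. If we take an optimal policy with one node per history, the mean beliefs are the beliefs that the policy visits, and we recover a covering bound of the kind in Section 2.3. The improvement comes from letting many histories, of different lengths, share a node.

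The closest earlier ideas concern finite horizons. Bagnell, Kakade, Ng and Schneider (2003) show that backward policy search competes with any policy in the searched class whose state distribution at each time is supplied. Pajarinen and Peltonen (2011) improve a layered policy graph monotonically by backups at the average belief of each node (see also Pajarinen, 2020). Both arguments proceed backward through time layers, which a controller with cycles does not have. Occupancy-weighted beliefs also appear in the study of local optima by Poupart and Boutilier (2003). The telescoping identity in Lemma 1 is a form of the performance-difference identity (Kakade & Langford, 2002).

### 3.3 The Best Grid of a Given Size

Let $J_N$ be the largest return from $b_0$ of a randomized controller with at most $N$ nodes. The maximum exists because the solution of Equation 1 is continuous in the distributions $y_x$. The next theorem shows that no better guarantee for solutions on $N$ points is possible, in any POMDP.

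**Theorem 2** *(Duality of grids and controllers). For every POMDP, every $b_0$ and every $N\ge1$,*
$$\max_{|G|\le N}\ \ \inf_{V\text{ a solution on }G}V(b_0)\ =\ J_N.$$
*The maximum is attained by the mean beliefs of any optimal $N$-node controller.*

**Proof** If $G$ is this set of mean beliefs, Theorem 1 gives $V(b_0)\ge J_N$ for every solution on $G$.

Conversely, let $|G|\le N$ and consider controllers $y=(y_g)_{g\in G}$ with one node per grid point. Let $\alpha(y)$ be the value vectors of $y$. Map $y$ to the set of all $y'$ such that each $y'_g$ is supported on the plans maximizing $gf_W(\alpha(y))$. This correspondence acts on a product of simplices and has nonempty convex values. Its graph is closed because $\alpha(y)$ is continuous. By Kakutani's theorem it has a fixed point, which is a controller $C$.

Equation 1 now gives $g\alpha_g=(HV^C)(g)$, so $V^C(g)\ge(HV^C)(g)$ for all $g\in G$. Thus $V^C$ is a solution on $G$. Since $C$ has at most $N$ nodes, $V^C(b_0)\le J_N$. □

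In particular, some $N$-point grid makes all solutions $\epsilon$-optimal at $b_0$ if and only if some $N$-node controller is $\epsilon$-optimal at $b_0$. The theorem does not make the best grid easy to find. Computing $J_N$ is NP-hard already for $N=1$ (Vlassis, Littman, & Barber, 2012).

### 3.4 Selecting Grid Points

PBVI, Perseus, HSVI and SARSOP back up at beliefs reachable from $b_0$. Mean beliefs are averages of reachable beliefs and need not be reachable themselves. Excluding them can have an exponential cost.

**Theorem 3** *(Mean beliefs versus reachable beliefs). For every rational $\theta\in(0,1)$ and every $n\ge2$ there is a POMDP with $O(n^3)$ states, $n+2$ actions, $n+2$ observations, $\gamma=1-1/n$ and $V^*(b_0)\ge1/32$ that has the following properties.*

1. *On a certain grid of two points, $32n^3$ incremental sweeps give $V(b_0)\ge(1-2/n)V^*(b_0)$.*
2. *Start from any nonempty set of value vectors of one-action policies; the zero vector is one of these. Add $K$ greedy backups, one at a time, at arbitrarily chosen reachable beliefs, and delete vectors at will. If $K+n+2<2^{\theta n-3}$, then both $V(b_0)$ and the return of the lookahead controller are at most $(\theta+1/n)V^*(b_0)$.*

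Part 2 holds for every selection rule, including rules guided by upper bounds or by $V^*$ itself. The cause is overfitting. At each reachable belief, an action tailored to that belief is slightly better than an action that is safe everywhere. Greedy backups therefore produce only specialized vectors, and exponentially many are needed. Backups at mean beliefs do not suffer from this. The construction is in Appendix A.1.

## 4. Computing Fixed-Point Solutions

Hauskrecht (2000, Section 4.7.1 and Table 2) asks for the complexity of finding the fixed-point solution of the incremental update on a given grid. Fixed points are not unique, so the question has two readings. We can ask for the one that the iteration approaches, or for any one that is a valid lower bound above the initial function. The answers are very different.

### 4.1 The Limit of the Iteration

**Theorem 4** *(The limit is not computable). There is an integer $n_0$ with the following property. Fix a rational $\gamma\in(0,1)$, a set $S$ of at least $n_0$ states, and any rational grid $G$ containing the belief $e$ concentrated on some state $s_0$. Let*
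$$\delta=\min_{g\in G\setminus\{e\}}(1-g(s_0)),$$
*with $\delta=1$ if $G=\{e\}$. No algorithm, given a POMDP on $S$ with one observation, approximates the limit of $V_t(e)$ under the incremental update from $\Gamma_0=\{0\}$ to within $\gamma\delta/250$. The same holds for the standard update, even if $V_t(e)$ is promised to converge.*

This differs from the undecidability of exact questions about $V^*$ (Madani, Hanks, & Condon, 1999). The discounted value $V^*$ can be computed to any precision, whereas the limit of its grid-based approximation cannot.

For regular grids the precision in Theorem 4 has the right order. With spacing $1/k$ we have $\delta=1/k$, and Theorem 1 places the incremental limit within $B^2|S|/k$ of $V^*$. So for fixed $\gamma$ and $|S|$, the limit can be computed to some precision of order $1/k$ and no better.

The proof (Appendix A.2) makes successive greedy backups execute a counter machine. The iteration finds an additional reward exactly when the machine halts.

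### 4.2 A Polynomial-Time Algorithm

Theorems 1 and 2 apply to every solution, so we are free to look for a different one. The controller in the proof of Theorem 2 is a natural candidate. It is a fixed point of the standard update in which ties are broken at random.

Finding such a controller is PPAD-hard, even for one grid point. Given a matrix $U$ with entries in $[0,1]$, let action $a$ lead from $s_0$ to a state $s_a$ with no reward. In $s_a$, let action $a'$ pay $U(a,a')$ and lead to a reward-free sink. Take one observation and $G=\{e\}$. For the one-node controller with action distribution $y$, the backup with action $a$ has value $\gamma(Uy)_a$ at $e$. Thus $y$ is a fixed point exactly when it is a symmetric Nash equilibrium of the game $(U,U^{\top})$. Finding one is PPAD-hard, by Chen, Deng and Teng (2009) and the usual symmetrization. Vlassis et al. (2012) use a similar gadget.

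The difficulty disappears if we average the vectors of several controllers, much as it does when Nash equilibria are replaced by correlated equilibria.

**Theorem 5** *(Fixed points in polynomial time). Given a POMDP, a grid $G$, a controller $C_0$ and $\epsilon\in(0,1)$, one can compute a finite set $\Gamma$ and a randomized controller $C$, in time polynomial in the input length and $\log(1/\epsilon)$, with the following properties.*

1. *$V^{C_0}\le V_\Gamma\le V^C$ everywhere, and $HV_\Gamma<V_\Gamma+(1-\gamma)\epsilon$ on $G$.*
2. *For every $b_0$ and every controller $C'$, $V^C(b_0)\ge J(C')-B^2\Delta(C',G)-\epsilon$.*
3. *Add $\epsilon$ to every entry of every vector of $\Gamma$ and perform one incremental sweep. The resulting set is an exact fixed point of the incremental update, and its value function lies between $V^{C_0}$ and $V^*+\epsilon$. Here ties are broken by a fixed order on actions and in favor of older vectors.*

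The upper bounds are what make the task nontrivial, since no backup improves the constant function $B$. The running time is polynomial in $\log B$.

The key step is as follows. The condition $HV\le V$ on $G$ is a system of linear inequalities in the vectors assigned to the grid points. Any weighted average of these inequalities describes a randomized controller, and that controller's own vectors satisfy the averaged inequality with equality. This lets us use the "ellipsoid against hope" technique of Papadimitriou and Roughgarden (2008), which Farina and Pipis (2024) developed into a general framework. Appendix A.3 gives the argument in full.

### 4.3 Deterministic Controllers

The randomization in Theorem 5 is essential, and the incremental update itself can be exponentially slower.

**Theorem 6** *Fix a rational $\gamma\in(0,1)$. Given a POMDP with one observation, a grid $G$, a deterministic controller $C_0$ and $\epsilon>0$, it is PLS-hard to find a deterministic controller and a set $\Gamma$ of its vectors such that $V_\Gamma\ge V^{C_0}$ and $HV_\Gamma\le V_\Gamma+\epsilon$ on $G$. On some inputs of length $L$, the incremental method started from $C_0$ needs $2^{L^{\Omega(1)}}$ backups to meet this condition, in whatever order the grid points are visited.*

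The proof is in Appendix A.4.

### 4.4 The Best Interpolation

The other open entry in Hauskrecht's Table 2 concerns the upper bound obtained by interpolation, which remains in use (Krale, Koops, Junges, Simão, & Jansen, 2025). Let $G$ contain the vertices of the belief simplex, and put
$$U_v(b)=\min\Big\{\sum_{g}\lambda_gv_g:\ \lambda\ge0,\ \sum_g\lambda_gg=b\Big\}.$$
The task is to find the unique fixed point of the contraction $v\mapsto((HU_v)(g))_{g\in G}$.

**Theorem 7** *For every fixed $|S|\ge3$, computing this fixed point is polynomial-time equivalent to computing the values of simple stochastic games.*

The proof is in Appendix A.5. Suilen and Pérez (2026) prove a related hardness result for robust Markov decision processes. There the minimizer's options can be prescribed freely, whereas here the geometry of the grid determines them.

### 4.5 Summary of Complexity Results

| Object to be computed | Complexity |
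|---|---|
| Limit of the incremental update | not computable, even approximately |
| Some fixed point of the incremental update | polynomial (Theorem 5) |
| Approximate solution from a deterministic controller | PLS-hard |
| Fixed point of the standard update, randomized ties | PPAD-hard |
| Best interpolation, fixed number of states (at least 3) | equivalent to simple stochastic games |

Table 1: Complexity of grid-based approximations for the discounted infinite-horizon problem.

## 5. Conclusions

### 5.1 Contributions

Grid size and controller size measure the same resource: the best guarantee available from $N$ belief points is the return of the best $N$-node controller. The points that deliver it are mean beliefs, and they can be exponentially more useful than reachable beliefs. For a given grid, the guarantee of Theorem 1 can be attained to any precision in polynomial time, although the limit of the usual iteration cannot be computed.

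### 5.2 Challenges and Future Directions

Our results are theoretical. They suggest adding averages of sampled beliefs to the grids of existing solvers, but we have not tested this, and the algorithm of Theorem 5 is not meant to be practical.

Two complexity questions remain. First, the set $\Gamma$ in Theorem 5 omits most of the vectors of $C$, and $V^C$ itself may still be improvable on $G$. We do not know whether a controller whose whole value function is an approximate solution can be found in time polynomial in the input length and $\log(1/\epsilon)$. Second, when $|S|$ is part of the input, we have proved only the hardness half of Theorem 7.

## Appendix A. Theorems and Proofs

### A.1 Mean Beliefs versus Reachable Beliefs (Theorem 3)

**The model.** Write $[n]=\{1,\dots,n\}$ and $u=\gamma^{2n}/2\ge1/32$. The states are a sink and the triples $(t,i,c)$ with time $0\le t\le2n$, hidden index $i\in[n]$ and stored symbol $c\in\{0\}\cup[n]$. The belief $b_0$ is uniform on the states $(0,i,0)$.

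The actions are the *letters* $1,\dots,n$, *pass* and *stop*. At time 0, stop pays $\theta u$ and leads to the sink. Everywhere else it is a copy of letter 1, and we treat it as that letter. The other moves are as follows.

- At a time $t<n$, a uniform symbol $X_{t+1}\in[n]$ is drawn and observed. It is stored in $c$ if $i=t+1$. Time advances by one.
- At time $n+j-1$, where $j\in[n]$, the symbol $c$ is reset to 0 if $i=j$ and the action is a letter other than $c$. Time advances by one.
- At time $2n$, any letter earns a prize of $1/2$ if $c\ne0$. Every action leads to the sink.

The observation on entering time $2n$ is *end*. All observations not yet specified are *blank*. Finally, every action other than pass earns a bonus of $u/n^2$ in every state. The discounted bonuses total at most $u/n$, so $V^*(b_0)\le u(1+1/n)$.

**Part 1.** A two-node controller can pass until it sees *end* and play letter 1 from then on. It always wins the prize, so its return, and hence $V^*(b_0)$, is at least $u$. On its two mean beliefs, Theorem 1 with $B=n$ and $T=32n^3$ gives
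$$V_T(b_0)\ge u-\frac1{32n}\ge u\Big(1-\frac1n\Big)\ge\Big(1-\frac2n\Big)V^*(b_0).$$

**Part 2.** We claim that pass is never greedy at a reachable belief. Such a belief is concentrated on the sink or on a single time. At time $n+j-1$, every state in its support with $i=j$ has $c=X_j$, so the letter $X_j$ has the same transitions and observations as pass. At other times, and at the sink, letter 1 does. In each case the letter has strictly larger immediate reward, which proves the claim.

All vectors ever generated are therefore value vectors of one deterministic controller with at most $L=K+n+2$ nodes. A node of this controller that passes must be the initial node that passes forever.

Consider any plan at $b_0$ whose action is not stop and whose successors are nodes of this controller. The observations after time $n$ are fixed, so the node occupied at time $n$ determines the actions at times $n,\dots,2n$. If one of these is pass, so is the last, and the prize is lost. Otherwise the first $n$ of them form a word $w\in[n]^n$, and the prize is won exactly when $w_i=X_i$. At most $L$ words arise in this way.

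Let $D_w=|\{j:w_j=X_j\}|$. The index $i$ is uniform and independent of $X_1,\dots,X_n$, so the probability of the prize is at most $E[\max_wD_w]/n$. We have $E\,2^{D_w}=(1+1/n)^n<4$. By Jensen's inequality,
$$E\max_wD_w\le\log_2\sum_wE\,2^{D_w}\le\log_2L+2.$$
Including bonuses, the plan is worth at most $u(\log_2L+3)/n<\theta u$.

Any policy that begins with stop is worth between $\theta u$ and $(\theta+1/n)u$. Every generated vector is the backup of a plan of one of these two kinds, so $V(b_0)\le(\theta+1/n)u$. The lookahead controller stops at once, so its return obeys the same bound. Since $u\le V^*(b_0)$, the theorem follows. □

### A.2 The Limit of the Iteration (Theorem 4)

**A counter machine.** There is a fixed two-counter machine for which halting, as a function of the initial counter values, is undecidable (Minsky, 1967). Each instruction increments a counter, or tests a counter and decrements it if it is positive, or halts.

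Let $A_0$ be the set of *branches*. There is one for each increment and two for each test. One further branch $h$ loops at the halting instruction. Encode a configuration as $u=(z,c_1,c_2)\in\mathbb Z^n$, where $z$ is the indicator vector of the current instruction. Since the entries of $z$ sum to 1, each branch $a$ acts on configurations as a matrix $M_a$ with entries in $\{-1,0,1\}$.

Give each branch $a$ of instruction $q$ a linear score $\ell_a$. For the zero branch of a test on $c_i$, let $\ell_au=3z_q-2c_i$. For every other branch, let $\ell_au=2z_q$. In any configuration the correct branch is the unique one of highest score, and that score is 2 or 3. Let $u_0,u_1,\dots$ be the run of the machine, and let $a_k$ be the correct branch at $u_k$.

**The model.** We represent signed matrices by stochastic ones, in the manner of Turakainen (1969). The states are $s_0$, $s_1$, $\bot$ and the pairs $(i,\pm)$ for $i\in[n]$. Thus $n_0=2n+3$, and any further states are copies of $\bot$. Put
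$$\kappa=\frac{1-\gamma}4,\qquad p=\frac{\kappa\delta}6,\qquad\lambda=\frac\gamma{3n}.$$
Choose a rational $0<\omega\le\kappa/6$ such that, for all $a\in A_0$, we have $\omega|\ell_au_0|\le1$ and $\omega\|\lambda M_au_0-u_0\|_\infty\le\kappa/2$.

Each $a\in A_0$ is an action, defined as follows.

- The states $s_1$ and $\bot$ are absorbing. The reward in $s_1$ is $\kappa$ if $a=h$ and 0 otherwise. The reward in $\bot$ is 0.
- From $(i,\sigma)$ the process moves to $(j,\sigma')$ with probability $(1+\sigma\sigma'M_a(i,j)/3)/(2n)$. The reward is $\kappa/2+\sigma\omega(\lambda M_au_0-u_0)_i$.
- From $s_0$ it stays put with probability $1-2p$. With probability $p$ it moves to $s_1$ if $a=h$, and to $\bot$ otherwise. It moves to $(j,\sigma')$ with probability $p(1+\sigma'\ell_a(j)/3)/(2n)$. The reward is $5p+p\lambda\omega\ell_au_0$, which lies in $[4p,6p]$.

All these rewards lie in $[0,\kappa]$. One more action, *reset*, moves every state to $s_0$. Its reward vector $\chi$ is 0 at $s_0$ and 1 elsewhere.

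**The intended vectors.** Let $\alpha_0=0$, and let $\alpha_{k+1}$ be the backup of $\alpha_k$ with action $a_k$. These vectors lie in $[0,1/4]^S$ and vanish at $\bot$. Induction on $k$ gives
$$\alpha_k(i,\sigma)=m_k+\sigma\omega(\lambda^ku_k-u_0)_i,\qquad m_k=(1-\gamma^k)/8.$$
The value $\zeta_k=\alpha_k(s_1)$ is 0 until $h$ has been used. After that, $h$ is used forever and $\zeta_k$ increases to $1/4$.

Put $v_k=\alpha_k(s_0)$. The backup of $\alpha_k$ with an action $a\in A_0$ has value
$$Q(a,k)=5p+\gamma(1-2p)v_k+\gamma p\big(m_k+\zeta_k\mathbf 1[a=h]\big)+p\omega\lambda^{k+1}\ell_au_k\tag{2}$$
at $s_0$. For fixed $k$ this is maximized only by $a_k$, and $Q(a_k,k)=v_{k+1}$. Moreover $v_1>v_0$, and
$$v_{k+2}-v_{k+1}\ge\gamma(1-2p)(v_{k+1}-v_k)+p\gamma^{k+1}\kappa/2-3p\omega\lambda^{k+1}.$$
Since $\omega\le\kappa/6$ and $\lambda<\gamma$, the sequence $v_k$ is strictly increasing.

**The iteration produces these vectors.** Put $\beta_k=\chi+\gamma v_k\mathbf 1$. We show by induction that, for either update,
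$$\alpha_t\in\Gamma_t\subseteq\{\alpha_0,\dots,\alpha_t\}\cup\{\beta_k:k<t\}.$$
This holds for $t=0$. Assume it for $t$. Then $V_t(e)=v_t$, and every vector of $\Gamma_t$ is at most $\chi+v_t\mathbf 1$.

First let $g\in G\setminus\{e\}$ and $\mu=g\chi\ge\delta$. The best backup with reset is $\beta_t$, of value $\mu+\gamma v_t$. A backup with an action of $A_0$ has value at most
$$6p+\kappa\mu+\gamma(v_t+\mu+2p)\le\gamma v_t+(\gamma+7\kappa/3)\mu<\gamma v_t+\mu.$$
So the greedy backup at $g$ is $\beta_t$.

At $e$, reset gives $\gamma v_t<v_{t+1}$. An action $a\in A_0$ followed by $\beta_k$, with $k<t$, gives at most $r_a(s_0)+\gamma(2p+\gamma v_{t-1})$. Followed by $\alpha_t$, it gives at least $r_a(s_0)+\gamma(1-2p)v_t$. The latter is larger: from $v_t\ge4p+\gamma(1-2p)v_{t-1}$ and $v_{t-1},v_t\le1/4$ we get $(1-2p)v_t\ge3p+\gamma v_{t-1}$. Among the remaining backups, $Q(a,k)$ is maximized only by $(a_t,t)$. So the greedy backup at $e$ is $\alpha_{t+1}$, which completes the induction.

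**The limit.** By Equation 2,
$$\lim_tV_t(e)=\frac{5p+\gamma p(1/8+\zeta)}{1-\gamma+2\gamma p},$$
where $\zeta=1/4$ if the machine halts and $\zeta=0$ otherwise. Since $p=(1-\gamma)\delta/24$, these two known rational values differ by at least $\gamma\delta/104$. An approximation to within $\gamma\delta/250$ would decide halting. □

### A.3 The Polynomial-Time Algorithm (Theorem 5)

Put $\eta=(1-\gamma)\epsilon$. Let $F$ consist of $G$ and all beliefs $\tau(g,a,o)$ with $g\in G$ and $P(o\mid g,a)>0$. Let $I$ be the disjoint union of $F$ and the nodes of $C_0$. We consider families $\alpha=(\alpha_i)_{i\in I}$ of vectors in $[0,B]^S$ that agree with the vectors of $C_0$ on its nodes.

**The inequalities.** Let $\Lambda\subset\mathbb R^d$ be the polytope of nonnegative vectors with coordinates $\lambda_{g,a}$ and $\lambda_{g,a,o,i}$, where $g\in F$ and $i\in I$, such that
$$\sum_{g,a}\lambda_{g,a}=1,\qquad\sum_i\lambda_{g,a,o,i}=\lambda_{g,a}\quad\text{for all }g,a,o.$$
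The dimension $d$ is polynomial in the input length. Define $c(\alpha)\in[-B,B]^d$ by
$$c(\alpha)_{g,a}=gr_a-g\alpha_g,\qquad c(\alpha)_{g,a,o,i}=\gamma\,gP_{a,o}\alpha_i.$$
The map $c$ is affine. With $V_\alpha(b)=\max_ib\alpha_i$, we have
$$\max_{\lambda\in\Lambda}\lambda\cdot c(\alpha)=\max_{g\in F}\big[(HV_\alpha)(g)-g\alpha_g\big].\tag{3}$$

**A controller for each weighting.** Given $\lambda\in\Lambda$, define a controller $C_\lambda$ with nodes $I$. The nodes of $C_0$ behave as before. Node $g$ chooses $a$ with probability proportional to $\lambda_{g,a}$. On observing $o$, it moves to $i$ with probability $\lambda_{g,a,o,i}/\lambda_{g,a}$. If $\sum_a\lambda_{g,a}=0$, node $g$ uses an arbitrary fixed plan.

The value vectors $\alpha(\lambda)$ of $C_\lambda$ can be computed exactly in polynomial time. Multiply Equation 1 at node $g$ on the left by $(\sum_a\lambda_{g,a})\,g$ and sum over $g\in F$. This gives
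$$\lambda\cdot c(\alpha(\lambda))=0.\tag{4}$$

**Collecting polynomially many controllers.** We use the central-cut ellipsoid method (Grötschel, Lovász, & Schrijver, 1988, Theorem 3.2.1). Started from a ball of radius $R$ in $\mathbb R^d$ with a volume bound $\nu$, it queries rational points whose number and bit length are polynomial in $d$, $\log R$ and $\log(1/\nu)$. If every query is answered by a linear inequality that the queried point violates, then the points of the ball satisfying all these inequalities form a set of volume at most $\nu$.

Let $\xi=\eta/(4dB)$ and $\Lambda'=\Lambda+[-\xi,\xi]^d$. Run the method with $R=2d$ and $\nu=\xi^d$. Answer a query $z$ as follows, using linear programming.

- If $z\notin\Lambda'$, return an inequality separating $z$ from $\Lambda'$.
- Otherwise find $\lambda^j\in\Lambda$ with $\|z-\lambda^j\|_\infty\le\xi$. Record $\alpha^j=\alpha(\lambda^j)$, and return the inequality $z'\cdot c(\alpha^j)\ge\eta/2$.

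In the second case $z$ violates the inequality, since Equation 4 gives $z\cdot c(\alpha^j)\le d\xi B=\eta/4$. If $c(\alpha^j)=0$, no point satisfies the inequality and we stop early.

Suppose that some $\lambda\in\Lambda$ had $\lambda\cdot c(\alpha^j)\ge\eta$ for all recorded $j$. Then the whole cube $\lambda+[-\xi,\xi]^d$ would satisfy all the returned inequalities, and its volume exceeds $\nu$. Hence at least one family is recorded, and
$$\max_{\lambda\in\Lambda}\min_j\lambda\cdot c(\alpha^j)<\eta.$$

**Averaging.** By the minimax theorem there is a probability vector $\mu$ such that $\bar\alpha=\sum_j\mu_j\alpha^j$ satisfies $\max_{\lambda\in\Lambda}\lambda\cdot c(\bar\alpha)<\eta$. Dualizing the inner maximization gives a linear program of polynomial size that finds $\mu$.

Let $\Gamma=\{\bar\alpha_i:i\in I\}$, and let $C$ be the disjoint union of the controllers $C_{\lambda^j}$. Each vector of $\Gamma$ is an average of vectors of $C$, so $V_\Gamma\le V^C$. The set $\Gamma$ contains the vectors of $C_0$, so $V_\Gamma\ge V^{C_0}$. Equation 3 gives $HV_\Gamma<V_\Gamma+\eta$ on $F$. This proves part 1. Part 2 follows from Lemma 1, because $B\eta=\epsilon$.

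**The exact fixed point.** Let $\Gamma'$ be the raised set and $V'=V_\Gamma+\epsilon$ its value function. On $F$ we have $HV'=HV_\Gamma+\gamma\epsilon<V'$. Thus every vector added by the first sweep is strictly worse than the best vector of $\Gamma'$ at every successor of every grid point.

In the next sweep, the maximizing vectors at these successors are therefore unchanged. For observations of probability zero, the oldest vector is chosen again. The same plans are selected and no new vector appears. Finally, the value function of this set is at least $V'$ and at most $\max(V',HV')\le V^*+\epsilon$. □

### A.4 Deterministic Controllers (Theorem 6)

Given a graph with positive integer edge weights, it is PLS-complete to find a cut that cannot be enlarged by moving one vertex. There are also instances and initial cuts from which every sequence of improving moves to such a cut has exponential length (Schäffer & Yannakakis, 1991).

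**The model.** Number the vertices $0,\dots,n-1$, with indices taken modulo $n$. For $x\in\{0,1\}^n$ put
$$\Phi(x)=1+2^{n+1}\,\mathrm{cut}(x)+\sum_j2^jx_j.$$
This function is injective. Flipping one bit raises $\Phi$ by more than $2^n$ if it enlarges the cut. Otherwise it raises $\Phi$ by at most $2^{n-1}$.

The actions are the pairs $(j,c)$, read as "set $x_j=c$". With one observation, each node of a deterministic controller produces an infinite word $w_0w_1\cdots$ of actions. Say that a word has *phase* $i$ if $w_0,\dots,w_n$ have indices $i,i+1,\dots,i+n$. Its first $n$ actions then define an assignment $x(w)$. Let
$$\mathrm{score}_i(w)=\Phi(x(w))+2^n\,\mathbf 1[w_0=w_n]$$
if $w$ has phase $i$, and let the score be 0 otherwise.

This score is a positively weighted sum of polynomially many tests. Each test requires phase $i$ and prescribes at most two of the first $n+1$ bits. The total weight $Z$ does not depend on $i$.

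Implement each test by a chain of $n+1$ states. The chain moves to a reward-free sink at the first violation. If there is none, it pays 1 for action $w_n$ and then moves to the sink. Let $g_i$ choose the start of a chain for phase $i$ with probability proportional to its weight. A word then has value $\gamma^n\mathrm{score}_i(w)/Z$ at $g_i$.

Take $G=\{g_0,\dots,g_{n-1}\}$ and $\epsilon=\gamma^n/(2Z)$. Let $C_0$ be the $n$-node cycle that writes the initial cut over and over.

**Every output gives a locally optimal cut.** Let $w^i$ be a best word of $\Gamma$ at $g_i$, with score $k_i$. Since $V_\Gamma\ge V^{C_0}$, we have $k_i>0$, so $w^i$ has phase $i$. Put $x^i=x(w^i)$.

The word $(i,c)w^{i+1}$ is a backup of phase $i$. Scores are integers, so the condition at $g_i$ implies, for both values of $c$,
$$k_i\ge\Phi(x^{i+1}\text{ with bit }i\text{ set to }c)+2^n\,\mathbf 1[c=x^{i+1}_i].\tag{5}$$
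Taking $c=x_i^{i+1}$ gives $k_i\ge\Phi(x^{i+1})+2^n\ge k_{i+1}$. Going around the cycle forces equality throughout. By injectivity, all $x^i$ equal one assignment $x$, and $k_i=\Phi(x)+2^n$. The other value of $c$ in Inequality 5 shows that flipping bit $i$ raises $\Phi(x)$ by at most $2^n$. Hence no flip enlarges the cut.

**The iteration is slow.** By induction, every word generated from $C_0$ has a phase. Indeed, a greedy backup at $g_i$ has positive value, so it has the form $(i,c)w$ for an earlier word $w$ of phase $i+1$. It changes bit $i$ of $x(w)$ only if this raises $\Phi$ by at least $2^n$, that is, only if the cut grows.

After $K$ backups, every assignment present is therefore reachable from the initial cut by at most $K$ improving moves. The stopping condition requires one of them to be locally optimal, so $K$ is exponential on the instances cited above. □

### A.5 The Best Interpolation (Theorem 7)

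**Reduction to games.** For fixed $|S|$, the minimum defining $U_v(b)$ is attained at one of polynomially many basic solutions, and these do not depend on $v$. The fixed-point equations thus describe an explicit turn-based discounted stochastic game. One player picks an action, chance picks an observation, the other player picks a basic solution $\lambda$, and chance picks a grid point from $\lambda$. Such games reduce to simple stochastic games (Andersson & Miltersen, 2009).

**Reduction from games.** The values of a simple stochastic game can be recovered from its discounted version when $1-\gamma$ is exponentially small (Condon, 1992). That version can be written as
$$x_u=\max_{k\in\{1,2\}}R(u,k),\qquad R(u,k)=\rho_u+\gamma\sum_{w=(w',w'')}\pi(w\mid u,k)\min(x_{w'},x_{w''}).$$
Here $w$ ranges over ordered pairs of positions, $\pi(\cdot\mid u,k)$ is a distribution and $\rho_u\in\{0,1\}$. Pairs with $w'=w''$ express maximizing, random and terminal positions. All $x_u$ and $R(u,k)$ lie in $[0,B]$.

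Take three states, and identify a belief with its first two coordinates, with the Euclidean norm. For an inverse-polynomial $h$, choose rational centers $c_w$ at distance at least $3h$ from one another and from the boundary of the simplex. The grid consists of:

- the points $c_w\pm(h,0)$, labeled $w'$;
- the points $c_w\pm(0,h)$, labeled $w''$;
- the three vertices, labeled by arbitrary positions.

Write $u(g)$ for the label of $g$. Put $K=B/h^2$ and $q(b)=K\|b\|^2$.

There is an action $(g,k)$ for each $g\in G$ and $k\in\{1,2\}$. Whatever the state, it emits observation $w$ with probability $\pi(w\mid u(g),k)$ and draws the next state from $c_w$. Its expected reward at $b$ is
$$q(b)-K\|b-g\|^2+\rho_{u(g)}-\gamma\sum_w\pi(w\mid u(g),k)\,(q(c_w)+B).$$
This is affine in $b$, so it defines a reward vector.

We claim that $v_g=q(g)+x_{u(g)}$ is the fixed point. If $\lambda\ge0$ and $\sum_g\lambda_gg=c_w$ as beliefs, then
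$$\sum_g\lambda_gv_g=q(c_w)+\sum_g\lambda_g\big(K\|g-c_w\|^2+x_{u(g)}\big).$$
The bracket is $B+x_{w'}$ or $B+x_{w''}$ at the four neighbors of $c_w$, and at least $4B$ elsewhere. Equal weights on the cheaper opposite pair are therefore optimal, and
$$U_v(c_w)=q(c_w)+B+\min(x_{w'},x_{w''}).$$

It follows that action $(g',k)$ has value $q(g)-K\|g-g'\|^2+R(u(g'),k)$ at $g$. For $g'\ne g$ this is at most $q(g)$, since distinct grid points are at least $h$ apart. For $g'=g$ its maximum over $k$ is $v_g\ge q(g)$. This proves the claim, so the game values can be read from the fixed point.

A common affine rescaling puts the rewards in $[0,1]$. For $|S|>3$, add absorbing states that are never entered. Their vertices receive weight zero in every interpolation of a center. □

## References

Andersson, D., & Miltersen, P. B. (2009). The complexity of solving stochastic games on graphs. In *Proceedings of the International Symposium on Algorithms and Computation*.

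Bagnell, J. A., Kakade, S., Ng, A. Y., & Schneider, J. (2003). Policy search by dynamic programming. In *Advances in Neural Information Processing Systems 16*.

Chen, X., Deng, X., & Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM, 56*(3).

Condon, A. (1992). The complexity of stochastic games. *Information and Computation, 96*, 203–224.

Farina, G., & Pipis, C. (2024). Polynomial-time computation of exact Φ-equilibria in polyhedral games. arXiv:2402.16316.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hauskrecht, M. (2000). Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research, 13*, 33–94. arXiv:1106.0234.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems 20*.

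Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of the International Conference on Machine Learning*.

Krale, M., Koops, W., Junges, S., Simão, T. D., & Jansen, N. (2025). Tighter value-function approximations for POMDPs. In *Proceedings of the International Conference on Autonomous Agents and Multiagent Systems*.

Kurniawati, H., Hsu, D., & Lee, W. S. (2008). SARSOP: Efficient point-based POMDP planning by approximating optimally reachable belief spaces. In *Robotics: Science and Systems*.

Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research, 39*, 162–175.

Madani, O., Hanks, S., & Condon, A. (1999). On the undecidability of probabilistic planning and infinite-horizon partially observable Markov decision problems. In *Proceedings of the National Conference on Artificial Intelligence*.

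Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pajarinen, J. (2020). Technical report: The policy graph improvement algorithm. arXiv:2009.02164.

Pajarinen, J., & Peltonen, J. (2011). Periodic finite state controllers for efficient POMDP and DEC-POMDP planning. In *Advances in Neural Information Processing Systems 24*.

Papadimitriou, C. H., & Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM, 55*(3).

Pineau, J., Gordon, G., & Thrun, S. (2006). Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research, 27*, 335–380.

Poupart, P., & Boutilier, C. (2003). Bounded finite state controllers. In *Advances in Neural Information Processing Systems 16*.

Schäffer, A. A., & Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing, 20*, 56–87.

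Smith, T., & Simmons, R. (2005). Point-based POMDP algorithms: Improved analysis and implementation. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

Spaan, M. T. J., & Vlassis, N. (2005). Perseus: Randomized point-based value iteration for POMDPs. *Journal of Artificial Intelligence Research, 24*, 195–220.

Suilen, M., & Pérez, G. A. (2026). On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748.

Turakainen, P. (1969). Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society, 21*, 303–309.

Vlassis, N., Littman, M. L., & Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory, 4*(4).
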